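# Inferring all parameters of an S-system in polynomial time from well-spread data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** S-systems are a standard nonlinear model of genetic networks and metabolic pathways. Linear programming on the signs of slopes gives only ratios of differences of their parameters. The parameters themselves are usually sought by non-convex optimization, with no polynomial-time guarantee.

**Results:** First, fitting one S-system equation to arbitrary concentrations and slopes is shown to be NP-hard. Next, an algorithm is presented that recovers all rate constants and kinetic orders whenever the data points satisfy a spread condition that does not depend on the parameter values. It uses only convex programs and needs no initial guess. Its error is proportional to the error of the slopes, provided that this error is small. Its time is polynomial in the input size, the number of digits of precision and a known bound $L$, which limits the parameters, the logarithms of the fluxes and the inverse distance between the two exponent vectors. Then the amount of data is bounded. If each equation involves at most $K$ of the $n$ variables, $O(K^3\log n)$ initial values drawn uniformly from a fixed box suffice. With no restriction on indegree, $O(n)$ initial values suffice if their logarithms are drawn from any log-concave density, and this order is optimal. The results are theoretical and the constants are large.

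## Introduction

An S-system writes the rate of change of each variable as the difference of two power laws. Estimating these power laws from time series is a long-standing bottleneck of biochemical modeling (Chou and Voit, 2009).

Akutsu *et al.* (2000) observed that the sign of a slope is a linear constraint on the parameters, and based their algorithm SSYS-1 on linear programming (LP). SSYS-1 determines only the direction of the difference between the production and degradation parameters. It cannot see a regulator that acts equally on both terms, and it learns little from a variable that only increases. They also left open how many data are needed.

Later studies fitted the values of the slopes, which lets each equation be treated separately (Voit and Almeida, 2004). Methods for S-systems include evolutionary search (Kikuchi *et al.*, 2003), alternating regression (Chou *et al.*, 2006) and interval analysis (Tucker and Moulton, 2006). The closest is that of Kimura *et al.* (2012), which combines LP with a one-dimensional search. To our knowledge, none has been proved to find the true parameters in polynomial time.

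Related guarantees exist in other fields. Plan and Vershynin (2013) recovered a direction from signs by LP. Zhong *et al.* (2017) recovered neural networks with one hidden layer from Gaussian inputs, with a sample size that depends on the conditioning of the weights. Bahmani and Romberg (2019) and Goldstein and Studer (2018) solved convex equations by relaxing them to inequalities and optimizing a linear function, called an anchor. Our second stage uses their idea. The difficulty is that a suitable anchor must be found, and for S-systems the set of suitable anchors can be arbitrarily thin.

In this paper, we show that complete inference is NP-hard for arbitrary data but takes polynomial time for well-spread data, under the bound $L$ described above. The number of data does not depend on the parameter values, and the slope need never change sign. Further correct data may be added arbitrarily, so later points of a time series do no harm even if they fall into an attractor.

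We begin with the problem and its hardness. We then give the algorithm, bound the number of data and discuss the limitations. All proofs are in the Appendix.

## Identification of S-systems

### The problem

An S-system on $n\ge4$ variables is

$$\frac{dX_i}{dt}=\alpha_i\prod_{j=1}^nX_j^{g_{i,j}}-\beta_i\prod_{j=1}^nX_j^{h_{i,j}},$$

with positive rate constants $\alpha_i,\beta_i$ and real kinetic orders $g_{i,j},h_{i,j}$. We consider one equation at a time. Let $x_j$ be $\log X_j$ after a known shift and scaling. The right-hand side becomes

$$f(x)=e^{G(x)}-e^{H(x)},$$

where the affine functions $G,H$ carry all parameters of the equation. Vector norms without a subscript are Euclidean. For an affine function $A$, put $\|A\|=|A(0)|+\|\nabla A\|$.

The data are points $x_1,\dots,x_m\in[-R,R]^n$, with $R\ge1$, and intervals $[y_t^-,y_t^+]$ containing the slopes $f(x_t)$. For example, if the second time derivative is bounded, two exact measurements a time $\Delta$ apart give an interval of length $O(\Delta)$.

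The positive results use the following assumption, in which $K$ and $L\ge1$ are known.

**(B)** The vectors $\nabla G,\nabla H$ vanish outside a set $S$ of at most $K$ coordinates. The numbers $\|G\|$, $\|H\|$, $|G(x_t)|$ and $|H(x_t)|$ are at most $L$. Moreover, $\|\nabla G-\nabla H\|\ge1/L$.

The case $K=n$ is allowed. Some separation of the gradients is needed, since only $\alpha_i-\beta_i$ is determined when they coincide.

### Hardness for arbitrary data

**THEOREM 1.** *There is a constant $\epsilon_0>0$ such that, given concentrations in $\{1,2,4,8\}$ and rational slopes, it is NP-hard to distinguish the following cases when the indegree is unrestricted.*

1. *An S-system equation with rate constants $2,1$ and kinetic orders in $[-1,1]$ fits all slopes exactly.*
2. *Every S-system equation misses some slope by more than $\epsilon_0$.*

Thus a condition on the data is necessary unless P = NP.

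## Inference by convex programming

### Rich data

Throughout, $\gamma$ is a sufficiently small absolute constant. For $0<\delta\le\gamma$, put

$$\mu=\gamma\delta/\sqrt K,\qquad \varepsilon=\gamma\mu .$$

A set $Z\subset\mathbb R^n$ is *$(K,\delta)$-rich* if the following holds. For every point $p$ with $\|p\|\le2$, every unit vector $u$ with at most $K$ nonzero entries, and all vectors $z_1,z_2,z_3$, some $x\in Z$ satisfies

$$|u\cdot(x-p)|\le\delta,\qquad |z_k\cdot(x-p)|\le\gamma\|z_k\|+\varepsilon\|z_k\|_1\quad(k=1,2,3).$$

In words, each point of a ball is imitated by a data point as far as four linear measurements can tell. Every superset of a rich set is rich.

### The algorithm

The algorithm, denoted by SSYS-2, uses $\delta=\gamma/\sqrt K$. It processes the data in two *orientations*: as given, and with the slope intervals negated, which exchanges $G$ and $H$. It has three stages.

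The first stage finds the direction of $\nabla G-\nabla H$. Where $f>0$, the function

$$\log f=G+\log(1-e^{H-G})$$

is concave, and the gradients of any two of its tangent planes differ by a multiple of $\nabla G-\nabla H$. We estimate the tangent plane at $p$ by a linear program over affine functions $W$:

$$\mathrm{LP}(p):\quad\text{minimize } W(p)+\mu\|\nabla W\|_1\quad\text{subject to } W(x_t)\ge\log y_t^-\ \text{ whenever }y_t^->0 .$$

The second stage finds the parameters. The inequality $e^{G'}-e^{H'}\ge y$ is a convex constraint on $(G',H')$ when $y>0$, as in geometric programming (Duffin *et al.*, 1967). Given a unit vector $\hat u$ and numbers $\rho_0,\lambda,\omega$, put

$$U'=G'-\rho_0H',\qquad V'=\lambda(G'+\rho_0H').$$

The convex program $\mathrm{CP}(\hat u,\rho_0,\lambda,\omega)$ minimizes

$$U'(\omega\hat u)+\hat u\cdot\nabla V'+\mu\big(\|\nabla U'\|_1+\|\nabla V'\|_1\big)$$

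subject to $\|G'\|,\|H'\|\le2L$ and

$$G'(x_t)\ge\log\big(y_t^-+e^{H'(x_t)}\big)\quad\text{whenever }y_t^->0 .$$

The three numbers range over the following grid:

- $\log\rho_0$ is a multiple of $\gamma/L$ in $[-2L,0]$;
- $\lambda$ is a power of $1+\gamma$ in $[1/(200L),1]$;
- $\omega$ is a multiple of $\gamma/L^2$ in $[0,1]$.

The third stage selects the candidate that fits best. In the code below, $e_j$ is a coordinate vector, and an iteration whose result is undefined is skipped.

```
C ← ∅;
for both orientations do
  for all p in {±e_1/4, ..., ±e_n/4} do
    W1 ← solution of LP(p);  W2 ← solution of LP(2p);
    û ← (∇W1 − ∇W2) / ‖∇W1 − ∇W2‖;
    for all (ρ0, λ, ω) in the grid do
      solve CP(û, ρ0, λ, ω), undo the orientation,
      and add the solution to C;
for all (G', H') in C do
  keep only the K entries of largest modulus in each gradient;
  discard (G', H') if G' or H' exceeds L+1 at a data point;
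output the member of C that minimizes the largest distance
  between a predicted slope and its interval;
```

**THEOREM 2.** *There is an absolute constant $C$ such that the following holds with $\Gamma=RK^{3/2}e^{CL}$. Assume (B), let $0<\nu\le1/\Gamma$, and suppose that both*

$$Z^-=\{x_t: f(x_t)-y_t^-\le\nu\}\quad\text{and}\quad Z^+=\{x_t: y_t^+-f(x_t)\le\nu\}$$

*are $(K,\gamma/\sqrt K)$-rich. Then SSYS-2 outputs $G',H'$ with*

$$\|G'-G\|+\|H'-H\|\le\Gamma\nu ,$$

*in time polynomial in the input size, $L$ and $\log(1/\nu)$.*

The algorithm is not told which points belong to $Z^\pm$. With exact slopes, $\nu$ can be arbitrarily small, so any number of digits is obtained from the same points. Every kinetic order that exceeds the error bound receives the correct sign. The qualitative network is thus obtained separately for production and for degradation.

## Number of data

### Bounded indegree

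Call a random sequence $x_1,\dots,x_m$ *$\kappa$-diffuse* if it has two properties.

- For each fixed four-dimensional subspace, with probability at least $1-e^{-\kappa m}$, there are at least $\kappa m$ indices $t$ at which the projection of $x_t$, given the past, has density at least $\kappa$ on the ball of radius 3 about the origin.
- For each $j$, we have $\sum_t x_{t,j}^2\le m/\kappa$ with probability at least $1-e^{-\kappa m}$.

**THEOREM 3.** *For each $\kappa>0$ there is $C_\kappa$ such that a $\kappa$-diffuse sequence of $m\ge C_\kappa K^3\log n$ points is $(K,\gamma/\sqrt K)$-rich with probability at least $1-n^{-2}$.*

The Appendix verifies two examples, with $\kappa$ independent of $n$ and $K$.

1. The initial concentrations are independent and uniform on a fixed interval, such as the interval $[0.5,2]$ used by Akutsu *et al.* (2000). Here $x_j$ is scaled to have mean 0 and standard deviation 27.
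2. The points form one stationary series $x_t=\Phi(x_{t-1})+\xi_t$ with mean 0. Here $\Phi$ contracts Euclidean distances by a fixed factor, and the $\xi_t$ are independent standard Gaussian vectors.

For fixed $L$ and $\nu$, the slope intervals can be rounded to boundedly many values. Hence $\Omega(\log n)$ data are needed merely to name one regulator.

Large noise can also be handled if it is bounded. In the first example, suppose that the slopes carry independent errors uniform on a known interval $[-\nu_0,\nu_0]$. A point then belongs to each of $Z^-$ and $Z^+$ with probability $\nu/(2\nu_0)$, for $\nu\le\nu_0$. Thus $O((\nu_0/\nu)K^3\log n)$ points make both sets rich with high probability.

### Unbounded indegree

For $K=n$ we change the first stage. The resulting algorithm, denoted by SSYS-3, uses $\delta=\gamma^2$. It applies an affine map to the log-concentrations so that the sample has mean 0 and covariance $10^4I$. In each orientation, it tries the following directions $\hat u$.

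- Find by LP an affine function that is at least $1$ where $y_t^->0$ and at most $-1$ where $y_t^+<0$. Take its normalized gradient. This is essentially SSYS-1.
- Solve $\mathrm{LP}(0)$ and sort the points with $y_t^->0$ by increasing residual $W(x_t)-\log y_t^-$. For each initial segment $Q$ of this list, take a unit eigenvector for the least eigenvalue of $\sum_{t\in Q}x_tx_t^{\mathsf T}$, with both signs.

The other stages are unchanged.

**THEOREM 4.** *Let the log-concentration vectors be $m\ge C_0n$ independent samples from an unknown log-concave density on $\mathbb R^n$, where $C_0$ is an absolute constant. With probability $1-O(e^{-\Omega(\sqrt n)})$, the following holds simultaneously for all equations that satisfy (B) with $K=n$ in the new coordinates. If all slope intervals have length at most $\nu\le1/\Gamma$, then SSYS-3 has the accuracy and running time stated in Theorem 2.*

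An equation has $2n+2$ parameters, and no continuous map from an open subset of $\mathbb R^{2n+2}$ to $\mathbb R^m$ is injective when $m<2n+2$. The number of data is therefore optimal up to a constant factor.

## Discussion

The non-convexity of S-system inference is a real obstacle for arbitrary data. For well-spread data it can be overcome, because the logarithm of a positive net rate is concave both in the log-concentrations and in the parameters. The first concavity supplies an anchor, and the second turns the anchor into the solution.

The results have the following limitations.

1. Bounds on the slopes are required, so measurements must come in closely spaced groups.
2. We do not prove that a few deterministic trajectories are rich. In our examples, richness comes from varied initial values or from intrinsic noise.
3. The factor $\Gamma$ is exponential in $L$. This cannot be avoided in general, since a flux of size $e^{-L}$ is invisible at a coarser precision.
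4. The constants and the grid are large, and no computational experiments were made.

It remains open whether the factor $K^3$ can be reduced to $K$, and whether similar guarantees hold for sums of several power laws.

## Appendix

We first record a stable form of Prony's classical method.

**LEMMA 1.** *Let $m_k=Pa^k-Db^k$ for $k=0,1,2,3$, where $P,D,a,b,|a-b|\in[1/M,M]$ and $M\ge2$. Suppose that positive numbers $P',D',a',b'$ give these four values to within $\eta\le M^{-C}$, for a large absolute constant $C$. Then each primed number is within $M^{O(1)}\eta$ of the unprimed one.*

*Proof.* The equations $m_{k+2}=(a+b)m_{k+1}-ab\,m_k$, for $k=0,1$, form a linear system for $a+b$ and $ab$. Its determinant has modulus $|m_0m_2-m_1^2|=PD(a-b)^2\ge M^{-4}$. Hence the sum and product change by $M^{O(1)}\eta$. Since $|a-b|\ge1/M$, so does the unordered pair of roots. The two coefficients are determined from $m_0,m_1$ by a system with determinant $\pm(a-b)$, and their signs tell the roots apart. ∎

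### Proof of Theorem 1

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). Each clause consists of three distinct variables, exactly one of which must be true.

Take a substance $X_j$ for each Boolean variable and an auxiliary substance $X_0$. Unspecified concentrations equal 1. Write $A_j=2^{g_j}$ and $B_j=2^{h_j}$. Prescribe the following slopes.

- At $X_0=1,2,4,8$, the slopes are $1,3,7,15$.
- At $X_j=2$ and $X_j=4$, they are $1$ and $7/8$.
- When the three substances of a clause equal 2, the slope is $33/32$.

By Lemma 1, the first group forces $(\alpha,\beta,A_0,B_0)=(2,1,2,1)$. The second gives $2A_j-B_j=1$ and $2A_j^2-B_j^2=7/8$. The solutions are $(5/4,3/2)$, read as true, and $(3/4,1/2)$, read as false. A clause with $0,1,2,3$ true variables has slope $23/32,\ 33/32,\ 39/32,\ 17/32$, respectively. Thus a satisfying assignment gives an exact fit with kinetic orders in $[-1,1]$.

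Conversely, suppose that all errors are at most $\epsilon_0$. Lemma 1 puts $(\alpha,\beta)$ within $O(\epsilon_0)$ of $(2,1)$. Eliminating $B_j$ gives an $O(\epsilon_0)$ perturbation of a fixed quadratic with simple roots. Hence each $(A_j,B_j)$ is within $O(\epsilon_0)$ of one of the two solutions. For small $\epsilon_0$, rounding satisfies every clause. ∎

### Proof of Theorem 2

We allow any $\delta\le\gamma$ in Lemmas 2, 4 and 5, so that they also apply to SSYS-3. In these lemmas $Z^\pm$ are assumed to be $(K,\delta)$-rich. Constants in $O(\cdot)$ do not depend on $\gamma$, except in factors $e^{O(L)}$.

Consider an orientation with $f(0)\ge0$. Write

$$G-H=b+cs,\qquad s=u\cdot x,$$

where $u$ is a unit vector supported on $S$. Then $b\ge0$, $c\ge1/L$ and $b+c\le2L$. Put

$$\rho(s)=e^{-b-cs},\qquad \varphi(s)=\log(1-\rho(s)).$$

Where $f>0$, we have $\log f=G+\varphi(s)$. The function $-\varphi''=c^2\rho/(1-\rho)^2$ is positive and decreasing, so $\varphi'$ is decreasing and convex. For $s\le1$, we have $-\varphi''\ge M_0:=L^{-2}e^{-2L}$.

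A data point with $|b+cs|\ge\delta/L$ has $|f|\ge e^{-L}\delta/(2L)$. Put $\nu'=4Le^L\nu/\delta$. The assumption $\nu\le1/\Gamma$ ensures that $\nu'\le\delta^2M_0/4$. It follows that

$$\log y_t^-\ge\log f(x_t)-\nu'\qquad\text{for }x_t\in Z^-\text{ with }b+c\,u\cdot x_t\ge\delta/L. \tag{1}$$

We allow each program to miss its optimal value by $\nu'$. We write $z_{\bar S}$ for the part of $z$ outside $S$, and use $\|z\|_1\le\sqrt K\|z\|+\|z_{\bar S}\|_1$.

**The first stage.**

**LEMMA 2.** *Let $\|p\|\le1/2$ and $a=u\cdot p$, with $a+b/c\ge8\delta$. Write the gradient of a solution of $\mathrm{LP}(p)$ as $\nabla G+\sigma u+z$, where $z\perp u$. Put $k=\sigma-\varphi'(a+7\delta)$. Then*

$$\sigma\le\varphi'(a-7\delta),\qquad k\ge3\nu'/\delta,\qquad \|z\|\le52\delta k .$$

*Proof.* For $a_1\in\{a,a+4\delta\}$, the tangent plane $T=G+\varphi(a_1)+\varphi'(a_1)(s-a_1)$ is feasible, and its gradient is supported on $S$. Put $E=W-T$ and $d=\sigma-\varphi'(a_1)$. Comparing objective values gives

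$$E(p)\le\gamma\delta(|d|+\|z\|)-\mu\|z_{\bar S}\|_1+\nu' .$$

For $s_1\in\{a-2\delta,a+5\delta\}$, apply richness at the point $s_1u-z/\|z\|$, where $0/0$ is read as $0$. We obtain $x\in Z^-$ with $|s-s_1|\le\delta$ and

$$z\cdot(x-p)\le-(\tfrac12-2\gamma)\|z\|+\varepsilon\|z_{\bar S}\|_1 .$$

By (1), $E(x)\ge-q(s)-\nu'$, where $q(s)=\varphi(a_1)+\varphi'(a_1)(s-a_1)-\varphi(s)$. Since $E(x)=E(p)+d(s-a)+z\cdot(x-p)$, we have

$$\|z\|/4\le d(s-a)+\gamma\delta|d|+q(s)+2\nu' . \tag{2}$$

First take $a_1=a$ and $s_1=a-2\delta$. Then $\delta\le a-s\le3\delta$ and $q(s)\le(a-s)(\varphi'(a-3\delta)-\varphi'(a))$. Hence (2) gives

$$d\le2\big(\varphi'(a-3\delta)-\varphi'(a)\big)+4\nu'/\delta .$$

By convexity of $\varphi'$, we obtain $\sigma\le\varphi'(a-6\delta)+\delta M_0\le\varphi'(a-7\delta)$.

Next take $a_1=a+4\delta$ and $s_1=a+5\delta$. Put $D=\varphi'(a+4\delta)-\varphi'(a+6\delta)$. Then $4\delta\le s-a\le6\delta$ and $q(s)\le2\delta D$, so (2) gives $d\ge-\frac23(D+\nu'/\delta)$. Since $k\ge d+D+\delta M_0$, we have both $k\ge d$ and $k\ge D/3+3\nu'/\delta$. Using (2) again,

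$$\|z\|/4\le7\delta k+2\delta D+2\nu'\le13\delta k .$$

These bounds hold for every feasible $W$ whose objective value is at most those of both tangent planes. In particular, the program is bounded and has a solution. ∎

Now let $\delta=\gamma/\sqrt K$. One of the points $p=\pm e_j/4$ has $a=u\cdot p\ge1/(4\sqrt K)\ge28\delta$. Apply Lemma 2 to $p$ and $2p$, with subscripts 1 and 2. By monotonicity and convexity of $\varphi'$,

$$\varphi'(a+7\delta)-\sigma_2\ \ge\ \varphi'(a+7\delta)-\varphi'(2a-7\delta)\ \ge\ \varphi'(2a-7\delta)-\varphi'(2a+7\delta)\ \ge\ k_2 .$$

Thus $\sigma_1-\sigma_2\ge k_1+k_2>0$, while $\|z_1-z_2\|\le52\delta(k_1+k_2)$. The corresponding direction satisfies $\|\hat u-u\|=O(\gamma)$.

**The second stage.** Let $\langle\cdot\rangle$ denote the mean over $r\in[-1/4,1/4]$.

**LEMMA 3.** *Let $\tau(r)$ be a multiple of $\tanh(cr/2)$ with $\langle r\tau\rangle\in[1/2,2]$, and let*

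$$F(r)=k_0+k_1r+(k_2+k_3r)\tau(r).$$

*The following hold uniformly in $c>0$.*

- *On $[-1/2,1/2]$, $\tau$ is bounded and the total variation of $F$ is $O(\langle|F|\rangle)$.*
- *$|k_0|+|k_3|=O(\langle|F|\rangle)$.*
- *$|k_1|+|k_2|=O\big((1+c^{-2})\langle|F|\rangle\big)$.*

*Proof.* We may normalize $\langle r\tau\rangle=1$. For $1\le c\le\infty$, where $\tau=8\,\mathrm{sign}(r)$ at $c=\infty$, the functions $1,r,\tau,r\tau$ are linearly independent. This is seen by separating even and odd parts. They depend continuously on $c$ in $L^1$, so compactness bounds all four coefficients by $O(\langle|F|\rangle)$. The four functions also have uniformly bounded values and variation.

For $c\le1$, use the basis $1,r,\chi,r\tau$, where $\chi=(\tau-\tau'(0)r)/c^2$. As $c\to0$, it converges in $C^1$ to $1,r,-4r^3,48r^2$. The same compactness argument bounds the coefficients in this basis, which are $k_0,\ k_1+k_2\tau'(0),\ c^2k_2$ and $k_3$. ∎

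**LEMMA 4.** *If $\|\hat u-u\|=O(\gamma)$, then at some grid point the solution of CP satisfies $\|G'-G\|+\|H'-H\|\le e^{O(L)}\nu'$.*

*Proof.* Choose the grid point in three steps.

- Take $\rho_0=\rho(s_0)$ with $|s_0-1/2|\le\gamma$.
- Take $\lambda$ so that $\tau(r)=\tanh(cr/2)/\lambda$ satisfies $\langle r\tau\rangle=1+O(\gamma)$. This is possible because $1/(100L)\le\langle r\tanh(cr/2)\rangle\le1/8$.
- Let $\zeta$ be the vector of signs of $\nabla G-\rho_0\nabla H$, with $\mathrm{sign}(0)=0$. Since $|\mu\,\zeta\cdot u|\le\gamma\delta$, we can take $\omega$ so that

$$|\omega\,\hat u\cdot u-s_0+\mu\,\zeta\cdot u|\le\gamma/L^2 . \tag{3}$$

Put $A=G'-G$, $B=H'-H$ and $r=s-s_0$. Write

$$U=A-\rho_0B=k_0+k_1r+z_1\cdot x,\qquad V=\lambda(A+\rho_0B)=k_2+k_3r+z_2\cdot x,$$

with $z_1,z_2\perp u$. Define $F$ as in Lemma 3, and let

$$N=\langle|F|\rangle+\|z_1\|+\|z_2\|,\qquad \Lambda=\|(z_1)_{\bar S}\|_1+\|(z_2)_{\bar S}\|_1 .$$

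At a point covered by (1), feasibility and convexity of the exponential give

$$e^A\ge e^{-\nu'}(1-\rho+\rho e^B)\ge e^{-\nu'+\rho B}.$$

Multiply the inequality $A-\rho B\ge-\nu'$ by $2\rho_0/(\rho_0+\rho)$, and use $\tanh(cr/2)=(\rho_0-\rho)/(\rho_0+\rho)$. The result is

$$F(r)+\big(z_1+\tau(r)z_2\big)\cdot x\ge-2\nu' . \tag{4}$$

Fix $r\in[-1/4,1/4]$, and put $z(r)=z_1+\tau(r)z_2$. Apply richness with the vectors $z_1,z_2$ at the point $(s_0+r)u-z(r)/\|z(r)\|$. Inequality (4) at the resulting data point gives

$$F(r)\ge\|z(r)\|-\xi(r),$$

where

$$0\le\xi(r)\le\mathrm{osc}_rF+N\,\mathrm{osc}_r\tau+O(\gamma N+\varepsilon\Lambda+\nu').$$

Here $\mathrm{osc}_r$ is the oscillation on $[r-\delta,r+\delta]$. Its mean is at most $4\delta$ times the total variation on $[-1/2,1/2]$. Since $\tau$ is monotone, Lemma 3 gives $\langle\xi\rangle=O(\gamma N+\varepsilon\Lambda+\nu')$.

Because $F\ge-\xi$, we also have $F\ge|F|-2\xi$. Because $\tau$ is odd and $\langle|\tau|\rangle\ge4\langle r\tau\rangle\ge2$, we have $\langle\|z(r)\|\rangle\ge\max(\|z_1\|,\|z_2\|)$. Averaging the two lower bounds on $F$, and using $\langle F\rangle=k_0+k_3+O(\gamma N)$, gives

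$$k_0+k_3\ge N/4-O(\gamma N+\varepsilon\Lambda+\nu'). \tag{5}$$

We now compare the objective at $(G',H')$ with its value at the feasible point $(G,H)$. The linear part increases by

$$U(\omega\hat u)+\hat u\cdot\nabla V=k_0+k_3+k_1(\omega\,\hat u\cdot u-s_0)+O(\gamma N).$$

The penalty increases by at least

$$\mu\,\zeta\cdot\nabla U-\mu\sqrt K\,\|\nabla V\|+\mu\Lambda\ \ge\ \mu k_1\,\zeta\cdot u+\mu\Lambda-O(\gamma N).$$

By (3) and $|k_1|=O(L^2N)$, the two terms containing $k_1$ sum to $O(\gamma N)$. The total increase is at most $\nu'$, so (5) gives

$$\big(\tfrac14-O(\gamma)\big)N+\big(\mu-O(\varepsilon)\big)\Lambda\le O(\nu').$$

Since $\varepsilon=\gamma\mu$ and $\gamma$ is small, $N=O(\nu')$. Lemma 3 gives $\|U\|+\|V\|=O(L^2\nu')$. Solving for $A$ and $B$ loses only a factor $O(1/(\lambda\rho_0))=e^{O(L)}$. ∎

**The third stage.** We use a consequence of the o-minimality of the real exponential field (Wilkie, 1996; van den Dries, 1998). The sets defined by one fixed formula in polynomials and the exponential function have a bounded number of connected components, uniformly in the real parameters of the formula.

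**LEMMA 5.** *Let $\nabla G'$ and $\nabla H'$ each have at most $K$ nonzero entries, and put $f'=e^{G'}-e^{H'}$. Suppose that $f'-f\ge-\eta$ on $Z^-$ and $f'-f\le\eta$ on $Z^+$, where $0<\eta\le e^{-C'L}$ for a large constant $C'$. Then $\|G'-G\|+\|H'-H\|\le e^{O(L)}\eta$.*

*Proof.* Both functions depend only on the projection to the span of the four gradients. This span has dimension $d\le4$ and is supported on at most $3K$ coordinates. Choose an orthonormal basis of it that begins with $u$.

Inside $[0,1]^d$, form a grid of $\ell^d$ closed cubes of side $4\gamma$, where $\ell=\lfloor1/(4\gamma)\rfloor$. By richness, every cube contains the projection of a point of $Z^-$ and of a point of $Z^+$.

Choose $\eta'\in(\eta,2\eta)$ so that the level set $Y=\{|f'-f|=\eta'\}$ contains no grid vertex. We count the cubes meeting $Y$ by a standard argument of Vitushkin. In such a cube, take a face of least dimension $k\ge1$ that meets $Y$. The relative boundary of this face misses $Y$. Hence the face contains a whole component of the section of $Y$ by its $k$-plane. There are $O(\ell^{d-k})$ grid $k$-planes, and each section has $O(1)$ components. Thus only $O(\ell^{d-1})$ cubes meet $Y$.

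For small $\gamma$, some cube therefore misses $Y$. Its two data points exclude the possibilities $f'-f>\eta'$ and $f'-f<-\eta'$. Hence $|f'-f|<\eta'$ on the whole cube.

For each $p$ in the half of this cube with smaller $u$-coordinate, apply Lemma 1 to the values at $p+k\gamma u/2$, for $k=0,1,2,3$. Since $c\ge1/L$, we may take $M=e^{O(L)}$. Thus $|G'-G|$ and $|H'-H|$ are at most $e^{O(L)}\eta$ on the half cube. These functions are affine, so the lemma follows. ∎

Keeping the $K$ largest entries at most doubles the distance to a vector with $K$ nonzero entries. By Lemma 4, some truncated candidate thus has parameter error $e^{O(L)}\sqrt K\nu$. It is not discarded, and it misses each slope interval by at most $e^{O(L)}KR\nu$. The output fits at least as well, so Lemma 5 applies with $\eta=e^{O(L)}KR\nu$. This proves the error bound.

The algorithm solves $O(n)$ linear programs and $O(nL^4\log(2L))$ convex programs. The latter have bounded feasible regions, and $(G+1/2,H)$ is strictly feasible. The ellipsoid method solves them to the required precision in polynomial time (Grötschel *et al.*, 1988). Evaluating the elementary functions to polynomially many digits changes only the constant multiplying $\nu'$. ∎

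### Proof of Theorem 3

Constants may now depend on $\kappa$ and $\gamma$. Except with probability $ne^{-\kappa m}$, the mean square of every coordinate is at most $1/\kappa$. We work on this event.

Fix four orthonormal vectors. Consider a box in their span, with half-sides $\delta/4,\gamma/8,\gamma/8,\gamma/8$ and centre of norm at most 2. At every index where the density bound holds, the conditional probability of the box is $\Omega(\delta)$. We apply the Chernoff bound for adapted indicators. For some $\theta=\Theta(\delta)$, it shows that the box receives at least $2\theta m$ projections, except with probability $2e^{-\Omega(\theta m)}$.

Let $q=\lceil C/(\theta\varepsilon^2)\rceil=O(K^{5/2})$, with $C$ large. Consider all centres, and all frames supported on at most $K+3q+4$ coordinates. They have a net of mesh $n^{-O(1)}$ and size $n^{O(q)}$. A union bound over this net succeeds when $m\ge C_\kappa K^3\log n$. At most $\theta m$ points have $\|x_t\|^2>n/(\kappa\theta)$. For a sufficiently fine net, every such box with doubled sides therefore receives at least $\theta m$ projections.

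Now fix $p,u,z_1,z_2,z_3$ as in the definition of richness. We approximate each nonzero $z=z_k$ by Maurey's method (Pisier, 1981). Let $z'$ be the mean of $q$ independent vectors, each equal to $\|z\|_1\,\mathrm{sign}(z_j)e_j$ with probability $|z_j|/\|z\|_1$. Then

$$\mathbb E\Big[\|z-z'\|^2+\frac1m\sum_t\big((z-z')\cdot(x_t-p)\big)^2\Big]=O(\|z\|_1^2/q).$$

Hence some $z'$ with at most $q$ nonzero entries satisfies $\|z-z'\|\le\varepsilon\|z\|_1/2$, and also

$$|(z-z')\cdot(x_t-p)|\le\varepsilon\|z\|_1/2$$

for all but $\theta m/4$ indices.

Choose a frame that begins with $u$ and whose span contains $z_1',z_2',z_3'$. The doubled box centred at the projection of $p$ receives a point $x$ outside all three exceptional sets. This point satisfies $|u\cdot(x-p)|\le\delta$ and $|z_k'\cdot(x-p)|\le\gamma\|z_k'\|$. The required inequalities follow. ∎

*The examples.* Marginals of a log-concave density are log-concave. A log-concave density on $\mathbb R^4$ with mean 0 and identity covariance is bounded below by an absolute constant on the ball of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). The logarithm of a variable uniform on a positive interval is bounded and has a log-concave density. This verifies the first example.

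In the second example, let $c_0<1$ be the contraction factor. Both sequences $(x_t)$ and $(\Phi(x_{t-1}))$ have mean 0. They are $(1-c_0)^{-1}$-Lipschitz functions of the Gaussian noise in the $\ell_2$ norm. Project each term of either sequence to a fixed subspace of dimension at most four. By the Gaussian Poincaré and concentration inequalities, the resulting sequence has norm at most $3\sqrt m/(1-c_0)$, except with probability $e^{-m/2}$. This gives the bound on coordinates. It also shows that at least half of the projected conditional means are bounded by a constant, which gives the density bound.

### Proof of Theorem 4

We use two facts about log-concave distributions with mean 0 and identity covariance.

- For any fixed $\eta>0$, the second moment matrix of $m\ge C_\eta n$ samples is within $\eta$ of $I$ in operator norm, with probability $1-e^{-\Omega(\sqrt n)}$ (Adamczak *et al.*, 2010).
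- One sample has norm $O(\sqrt n)$, with probability at least $1-e^{-\sqrt n}$ (Paouris, 2006).

The second fact also applies to $\sqrt m$ times the sample mean. Hence, in the new coordinates, the true distribution has mean of norm at most 1 and covariance between $99^2I$ and $101^2I$. By the density bound quoted above, every four-dimensional marginal is bounded below by an absolute constant on the ball of radius 3.

The preimage of a four-dimensional box is an intersection of eight half-spaces. Such intersections form an affinely invariant class of VC dimension $O(n)$. For large $C_0$, their empirical frequencies are therefore all within any prescribed constant of their probabilities, except with probability $e^{-\Omega(n)}$ (Vapnik and Chervonenkis, 1971). This has two consequences.

- The data are $(n,\gamma^2)$-rich.
- Every box with half-sides $\delta,\frac18,\frac18,\frac18$ and centre of norm at most 2 receives $\Omega(\delta m)$ points, with a constant independent of $\gamma$.

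By Lemmas 4 and 5, it remains to show that some trial direction is within $O(\gamma)$ of $u$. There are two cases.

*Case (A): $b/c<1/2$.* A multiple of $G-H$ is feasible for the LP on signs. Write the gradient of the solution found as $\sigma u+z$, with $z\perp u$. Apply richness at the two points $(-b/c\pm2\delta)u\mp z/\|z\|$. The resulting data points have $|f|>\nu$, so their signs are known. Subtracting their constraints gives

$$0<\sigma(s_+-s_-)-\|z\|,\qquad 2\delta\le s_+-s_-\le6\delta .$$

Thus $\sigma>0$ and $\|z\|\le6\delta\sigma$, as required.

*Case (B): $b/c\ge1/2$.* Apply Lemma 2 with $p=0$, and put

$$\psi(s)=W(0)-G(0)+\sigma s-\varphi(s).$$

This convex function has its minimum at some $s_*$ with $|s_*|\le7\delta$, and $\psi'\ge k$ on $[7\delta,\infty)$. Since $\psi''$ decreases, $\psi(s)\ge\psi(s_*+|s-s_*|)$.

The residual at $x_t$ is at least $\psi(s_t)+z\cdot x_t$, and exceeds this by at most $\nu'$ if $s_t\ge0$. Let $Q$ consist of the indices with residual at most $\psi(62\delta)$. Write $z=\|z\|\hat z$, where $\hat z\perp u$ is a unit vector.

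Since $\|z\|\le52\delta k$, every $t\in Q$ satisfies $|s_t|\le76\delta+52\delta|\hat z\cdot x_t|$. The normalization of the sample then gives

$$\sum_{t\in Q}(u\cdot x_t)^2=O(\delta^2m). \tag{6}$$

Since $\|z\|+\nu'\le53\delta k$, the set $Q$ contains every index with $7\delta\le s_t\le9\delta$ and $\hat z\cdot x_t\le1$. Let $v\perp u$ be a unit vector, with its sign chosen so that $v\cdot\hat z\le0$. Take a frame that begins with $u,v$ and whose span contains $\hat z$. The box with half-sides $\delta,\frac18,\frac18,\frac18$ centred at $8\delta u+v$ shows that

$$\sum_{t\in Q}(v\cdot x_t)^2=\Omega(\delta m). \tag{7}$$

Let $\|w\|_Q^2=\sum_{t\in Q}(w\cdot x_t)^2$. Write the eigenvector for the least eigenvalue as $u\cos\vartheta+v\sin\vartheta$. Its seminorm is at most $\|u\|_Q$, so $|\sin\vartheta|\,\|v\|_Q\le2\|u\|_Q$. By (6) and (7), $|\sin\vartheta|=O(\sqrt\delta)=O(\gamma)$. One of its two signs is therefore within $O(\gamma)$ of $u$. ∎
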